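# Needles in a High-Dimensional Haystack: Bayes Optimality and the Exact Yield of Probability-of-Hit

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation screen assays part of a fixed gene library, in batches, to find as many genes as possible whose effect exceeds a threshold. Rubbi et al. (2026) proposed ranking genes by their posterior probability of being a hit. Their guarantee does not compare this rule with other policies, and it requires sublinear information gain, which fails for high-dimensional features. We solve the high-dimensional problem to first order. For random features and any Gaussian process prior with a long length scale, we prove that no adaptive policy finds more hits than Probability-of-Hit, up to a vanishing fraction of the budget. This holds for all thresholds at once, for every batch size, and for libraries exponentially large in a power of the dimension. The optimal number of hits is given by a one-dimensional recursion, and batching costs at most one batch of hits. When the library consists of several pathways, the plain rule can fail badly. We show that choosing a quota for each pathway restores optimality.

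## 1 Introduction

A genome-scale perturbation screen can afford few rounds of experiments, and its surrogate model is still uncertain when the budget runs out. The screens studied by Rubbi et al. (2026) are typical. They have about 18,000 genes described by 808 features, and ten batches of 200 assays. The goal is *hit discovery*: to assay as many genes as possible whose response exceeds a threshold.

Rubbi et al. advocate Probability-of-Hit (PoH), which fills each batch with the genes most likely to be hits. Their analysis gives a lower bound of roughly one hit per two assays when the information gain is sublinear in the budget. Two questions remain. How many hits can the best policy find? And could a policy that plans ahead, or spends assays on learning, beat PoH?

General theory is discouraging. Myopic search can be arbitrarily worse than optimal search, and the optimum is hard to approximate (Garnett et al., 2012; Jiang et al., 2017). Regret bounds do not help either, because information gain is linear in the budget as long as the surrogate remains uncertain.

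We answer both questions for high-dimensional random libraries. There, every set of assays teaches the surrogate almost equally much. The posterior means of the genes spread out like a cloud of Brownian particles, and a policy can only decide which particles to remove. Removing the highest ones is optimal.

**Contributions.**

- We prove that PoH is Bayes-optimal to first order among all adaptive policies, with a finite-sample error bound, for a general class of kernels (Theorem 4.3).
- We give the optimal yield explicitly, in terms of the prior means and the learning curve of random sampling.
- We show that batch PoH is within one batch of the best fully sequential policy (Corollary 4.4).
- For libraries with several pathways, we reduce optimal design to the choice of pathway quotas (Theorem 4.6), and show that quotas are necessary.

## 2 Related Work

**Active search.** PoH is the one-step policy of Bayesian active search (Garnett et al., 2012), and the same score appears in Cai et al. (2021). For general models, Jiang et al. (2017) rule out efficient constant-factor approximation. Jiang et al. (2018) show that batching can lose an unbounded factor. Vanchinathan et al. (2015) and Xu et al. (2022) bound the regret of discovery without repeats against an oracle that knows the responses. These results do not determine what the best feasible policy achieves.

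**Greedy policies with random contexts.** Random contexts can make exploration unnecessary (Kannan et al., 2018; Bastani et al., 2021; Raghavan et al., 2023). The closest result to ours is due to Singhvi et al. (2026). They treat isotropic linear bandits with a fixed number of fresh arms per round and a horizon proportional to the dimension. They show that posterior uncertainty is asymptotically independent of the policy, and deduce that greedy selection is Bayes-optimal to first order. Our first step extends that principle to nonlinear kernels, longer horizons and arbitrary subsets of a large library. With fresh arms, optimality then follows one round at a time. In a fixed library it does not, because each decision changes the candidates available later.

**High-dimensional active learning.** Cui et al. (2020) study pool-based learning of a perceptron by the replica method. Cui and Lu (2026) derive exact asymptotics for two-stage procedures. We optimize over all policies, with any number of rounds.

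**Brownian motion with removal.** For constant prior means, our recursion is the discrete scheme for the inverse first-passage problem (Ekström and Janson, 2016, Theorem 4.1), written for the removed mass. Barrier rules are known to solve many stopping problems with a prescribed time distribution (Beiglböck et al., 2018). Related recursions describe particle systems in which extreme particles are removed (De Masi et al., 2019). Those particles have independent noise. Ours are correlated, and the policy controls the correlations.

## 3 Setting

### 3.1 Perturbation Space

The library $\mathcal G$ has $n$ genes. Gene $g$ has a known feature vector $z_g\in\mathbb R^{d_0}$ and an unknown response
$$f(g)=m_g+\langle\theta,\varphi(z_g)\rangle .$$
Here $\varphi$ maps into a separable Hilbert space, and $\theta$ is a standard Gaussian process on that space, independent of the features. Thus $f$ has a Gaussian process prior with kernel $k(z,z')=\langle\varphi(z),\varphi(z')\rangle$. The prior means $m_g$ are known, may depend on the features, and satisfy $|m_g|\le m_{\max}$.

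### 3.2 Protocol and Objective

In round $t=1,\dots,T$, a policy selects a batch $B_t$ of $b$ genes from the set $\mathcal C_t$ of genes not yet assayed. For each selected gene it observes $y_g$, which is $f(g)$ plus independent $\mathcal N(0,\lambda)$ noise. The budget is $N=Tb\le n$.

A policy may use all features, all earlier readouts, randomization and unlimited computation. Its yield at threshold $x$ is
$$H^\pi(x)=\#\{g\in B_1\cup\dots\cup B_T: f(g)>x\}.$$
The objective is to maximize $\mathbb E H^\pi(\tau)$ for a given $\tau$. Expectations are over the features, the prior, the noise and the policy.

### 3.3 Predictive Model

The surrogate is the exact posterior. We write $\mu_t(g)$ and $\sigma_t^2(g)$ for the mean and variance of $f(g)$ at the start of round $t$, and $\Phi$ for the standard normal distribution function.

### 3.4 Challenges

A greedy policy could lose in two ways. Another batch might be more informative, or it might leave a better pool for later rounds. Ruling out either is difficult because neither the assayed genes nor the remaining ones form a random sample. Moreover, $N$ may be far smaller than $n$, so an approximation with error $o(n)$ says nothing about the yield.

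## 4 How Many Needles Can Be Found

### 4.1 Probability-of-Hit

In each round, PoH selects the $b$ genes of $\mathcal C_t$ with the largest
$$p_t(g)=\Phi\big((\mu_t(g)-\tau)/\sigma_t(g)\big).$$
Top-K selects those with the largest $\mu_t(g)$. Ties may be broken arbitrarily.

### 4.2 Analysis

**Assumption 4.1 (Random library).** The vectors $z_g$ are independent and standard Gaussian.

**Assumption 4.2 (Long length scale).** For some $d\ge1$ and all $z,z'$,
$$\|\varphi(z)\|\le1,\qquad \|\varphi(z)-\varphi(z')\|\le |z-z'|/\sqrt d .$$

The RBF kernel with length scale $\sqrt d$ satisfies Assumption 4.2. Features lie at distance about $\sqrt{2d_0}$ from one another, so $d\asymp d_0$ is the natural scaling. Any Lipschitz map can be absorbed into $\varphi$. The assumptions therefore also cover anisotropic Gaussian features, uniform features on a cube, and outputs of Lipschitz embedding networks.

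**Learning curve.** Let $\bar\varphi=\mathbb E\varphi(z)$. The *baseline* $\bar f=\langle\theta,\bar\varphi\rangle$ is a Gaussian offset shared by all genes. Let $v_s$ be the expected posterior variance of $f(g)-\bar f$ for a new gene $g$, after $s$ randomly chosen genes have been assayed. The variance explained before round $t$ is
$$q_t=v_0-v_{(t-1)b},\qquad q_0=0 .$$

**Hit curve.** Put $Q_a(u)=\Phi(u/\sqrt a)$ for $a>0$, and $Q_0(u)=\mathbf 1\{u>0\}$. Let $P_aR(x)=\mathbb E R(x+\sqrt a Z)$, with $Z$ standard normal. Starting from $R_0=0$, define
$$\Lambda_t(x)=\sum_{g}Q_{q_t}(m_g-x),\qquad
R_t=\min\{P_{q_t-q_{t-1}}R_{t-1}+b,\ \Lambda_t\},\qquad
h=P_{v_0-q_T}R_T. \tag{1}$$
To interpret (1), represent each gene by a Brownian particle started at $m_g$. Then $\Lambda_t(x)$ counts the particles above $x$ at time $q_t$, and $R_t(x)$ counts those among them that have been selected. A round adds at most $b$ to the second count, which can never exceed the first.

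**Error term.** For an absolute constant $C$, set
$$D=\min\{d,N\},\qquad L=\max\{2,\log n,\lambda,\lambda^{-1},v_N^{-1},|\tau|,m_{\max}\},\qquad \varepsilon=CL^CD^{-1/24}.$$

**Theorem 4.3 (Optimal yield).** *Under Assumptions 4.1 and 4.2, every policy $\pi$ satisfies*
$$\mathbb E\sup_x\big(H^\pi(x)-h(x-\bar f)\big)_+\le\varepsilon N. \tag{2}$$
*If $\pi$ is PoH or Top-K, then*
$$\mathbb E\sup_x\big|H^\pi(x)-h(x-\bar f)\big|\le\varepsilon N. \tag{3}$$

**Corollary 4.4 (Bayes optimality and the cost of batching).** *Let $X$ be any threshold, possibly depending on $f$.*

1. *Every policy $\pi$ with $T$ batches of size $b$ has $\mathbb EH^\pi(X)\le\mathbb EH^{\rm PoH}(X)+2\varepsilon N$.*
2. *Every fully sequential policy $\pi$ with $N$ assays has $\mathbb EH^\pi(X)\le\mathbb EH^{\rm PoH}(X)+b+2\varepsilon N$, where PoH still uses batches of size $b$.*

Taking $X$ to be an empirical quantile of $f$ covers the common convention that the top 10% of genes are the hits.

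**Remark 4.5 (Asymptotic implications).** We have $\varepsilon\to0$ whenever $D\to\infty$ and $L$ is at most a small power of $D$. There is no restriction on $T$, on $d_0$ or on the ratio $N/d$. When $v_N$ stays bounded below, a random design has expected information gain at least $\frac N2v_N\log(1+1/\lambda)$, so guarantees that need sublinear gain do not apply. Lemma A.1 also shows that every policy ends with average posterior variance $v_N+o(1)$ for the centered response. To first order, pursuing hits costs nothing in predictive accuracy.

**Proof sketch.** We first show that *every* subset of the library produces the learning curve $v_s$, and that only $o(N)$ genes ever have an atypical posterior variance. We then prove a conservation law. Continue each assayed gene by Gaussian smoothing from the moment it was selected. Together with the remaining genes, these reproduce the profile $\Lambda_t$ under any policy. The selected genes therefore obey (1) as an inequality in general, and as an equality under greedy selection. Errors enter only through the second argument of the minimum, so they do not accumulate over rounds. Appendix A gives the full proof.

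### 4.3 Libraries with Several Pathways

Now let $\mathcal G$ be partitioned into known pathways $\mathcal G_1,\dots,\mathcal G_J$, fixed before the features are drawn. Pathway $j$ has its own feature map $\varphi_j$ satisfying Assumption 4.2, and its own baseline $\bar f_j=\langle\theta,\mathbb E\varphi_j(z)\rangle$. All maps take values in the same space, so assays in one pathway may be informative about another.

Let $v_j(\mathbf s)$ be the learning curve of pathway $j$ after $s_i$ random assays in each pathway $i$. A *quota schedule* $\mathbf b=(b_{tj})$ specifies how many genes of pathway $j$ enter batch $t$. Define $h_j^{\mathbf b}$ by (1), summing over $\mathcal G_j$ and replacing $b$, $v_0$ and $q_t$ by
$$b_{tj},\qquad v_j(\mathbf 0),\qquad v_j(\mathbf 0)-v_j\Big(\sum_{r<t}\mathbf b_r\Big).$$
In the definition of $\varepsilon$, take $D=\min\{d,N,d^2/N\}$, include $J$ in the maximum defining $L$, and replace $v_N$ by $\min_j\min_{|\mathbf s|_1\le N}v_j(\mathbf s)$.

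**Theorem 4.6 (Only the quotas matter).** *Let $\mathbf b$ be the schedule realized by a policy, which may choose it adaptively. Then (2) holds with $\sum_jh_j^{\mathbf b}(x-\bar f_j)$ in place of $h(x-\bar f)$. So does (3), if the policy fills each quota by PoH or Top-K within the pathway. Consequently:*

1. *Suppose all baselines are zero, so that pathway averages are part of the prior means. Before any assay, fix a feasible schedule maximizing $\sum_jh^{\mathbf b}_j(\tau)$, and fill it by PoH. This policy is within $2\varepsilon N$ of Bayes-optimal.*
2. *For general baselines, suppose the first batch contains at least $\sqrt D$ genes of each pathway. Then some schedule, fixed after that batch and filled by PoH, is within $3\varepsilon N$ of the best adaptive continuation.*

## 5 Examples

The following examples are analytical, with $\lambda$ fixed. Appendix B gives the details.

**RBF kernel.** Take length scale $\sqrt{d_0}$ and $d_0^{\,c}\le N\le d_0^{\,K}$, for any fixed $c>0$ and integer $K$. Then $v_N$ is bounded below. PoH is therefore first-order optimal at every such budget, for libraries of up to $\exp(d_0^{\,c'})$ genes, where $c'>0$ depends on $c$.

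**Thompson sampling loses a constant fraction.** Let $\varphi(z)$ be the projection of $z/\sqrt{2d_0}$ onto the unit ball, and let $m_g=0$. Take $T=2$ and a fixed $\tau$, with $b/d_0\to\alpha\in(0,\infty)$ and $b/n\to a\in(0,\frac12)$. Let $v>0$ solve $1/v=2+\alpha/(\lambda+v)$, and put $r=\sqrt{1-2v}$. For standard normal variables $Z,Z'$ with correlation $r$, define
$$\Psi(r)=\mathbb P\Big(Z>\sqrt2\,\tau,\ \Phi(-Z')<\tfrac a{1-a}\Big).$$
The second batch of PoH finds $(1-a)\Psi(r)\,n+o(n)$ hits. The top $b$ genes of a posterior draw contain only $(1-a)\Psi(r^2)\,n+o(n)$ hits, which is strictly fewer. Singhvi et al. (2026) found the same squaring of the correlation with fresh arms.

**Quotas are necessary.** There is a sequence of two-pathway libraries on which plain PoH finds $o(N)$ hits, while PoH with a fixed schedule finds $(1-1/T-o(1))N$. One pathway looks slightly better under the prior, but only the other can be learned.

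## 6 Conclusion

In a homogeneous high-dimensional library, the largest achievable yield is determined by the learning curve of random sampling, and Probability-of-Hit attains it. Lookahead and exploration bonuses cannot improve the leading term. With several pathways exploration does matter, but only in how each batch is divided among them.

## 7 Limitations and Future Work

The exponent $1/24$ is not optimized, and the error bound is not numerically useful at the size of current screens. The guarantee is additive, so it gives a ratio tending to one only when the optimal yield is much larger than $\varepsilon N$. We assume a correct Gaussian prior and independent features. The latter excludes libraries of gene pairs, where candidates share features. Theorem 4.6 also requires $N\ll d^2$. We report no experiments.

## Appendix A. Proof of Theorems 4.3 and 4.6

We prove both theorems together, with $J=1$ in Theorem 4.3.

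**Step 0: Conventions and tools.** We write $A\lesssim B$ if $A\le CL^CB$ for an absolute constant $C$. "With high probability" means with probability at least $1-C/n$. Failure events then contribute $O(1)$ to (2) and (3). Set
$$\delta=C_1L^{C_1}D^{-1/4},\qquad \eta=D^{-1/12},$$
where $C_1$ is fixed in Section A.1. We may assume $D\ge C_0L^{C_0}$ for an absolute constant $C_0$ chosen last, since otherwise the theorems are trivial. Note that $D\le N\le n$.

We use three standard facts (see Boucheron et al., 2013, and Revuz and Yor, 1999, for the first two).

- **(F1)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $\ell^2$, and $\mathbb Ee^{a(F-\mathbb EF)}\le e^{a^2\ell^2/2}$.
- **(F2)** A continuous martingale $Y$ is a Brownian motion run at time $\langle Y\rangle$. In particular, $\mathbb P(\sup|Y-Y_0|\ge y,\ \langle Y\rangle_\infty\le V)\le2e^{-y^2/2V}$.
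- **(F3)** If $X,X'$ are jointly Gaussian and $F$ is $\ell$-Lipschitz, then $|\mathrm{Cov}(F(X),F(X'))|\le\ell^2|\mathrm{Cov}(X,X')|$. This follows from Gaussian interpolation.

For $g\in\mathcal G_j$, put
$$\varphi_g=\varphi_j(z_g),\qquad \bar\varphi_j=\mathbb E\varphi_g,\qquad \psi_g=\varphi_g-\bar\varphi_j,\qquad f^\circ(g)=f(g)-\bar f_j=m_g+\langle\theta,\psi_g\rangle .$$
Then $\|\psi_g\|\le2$. The operator $\Sigma_j=\mathbb E\,\psi_g\otimes\psi_g$ has trace at most $1$, and norm at most $1/d$ by (F1).

Also by (F1), with high probability $|\langle\psi_g,\psi_{g'}\rangle|\lesssim d^{-1/2}$ for all $g\ne g'$. On that event, for all coefficient vectors $a$,
$$\Big\|\sum_ga_g\psi_g\Big\|^2\lesssim\|a\|_\infty\|a\|_1+\|a\|_1^2/\sqrt d. \tag{4}$$

After any policy has assayed the ordered list $S$, the posterior of $\theta$ is Gaussian with covariance
$$A_S=\Big(I+\lambda^{-1}\sum_{g\in S}\varphi_g\otimes\varphi_g\Big)^{-1}\preceq I .$$
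The posterior variances of $f^\circ(g)$ and $f(g)$ are $w_S(g)=\langle\psi_g,A_S\psi_g\rangle$ and $\sigma_S^2(g)=\langle\varphi_g,A_S\varphi_g\rangle$. For $g\notin S$, both are $4/\sqrt d$-Lipschitz in $z_g$. Their means over $z_g$ are
$$V_j(S)=\operatorname{tr}(\Sigma_jA_S),\qquad W_j(S)=V_j(S)+\langle\bar\varphi_j,A_S\bar\varphi_j\rangle .$$

Appending $g$ to $S$ decreases $V_j$ by
$$\frac{\langle A_S\varphi_g,\Sigma_jA_S\varphi_g\rangle}{\lambda+\sigma_S^2(g)}\in[0,1/d]. \tag{5}$$
If $S$ contains $s$ genes of $\mathcal G_j$, we can estimate $\bar f_j$ by the average of their $y_g-m_g$. Together with (4), this gives
$$\langle\bar\varphi_j,A_S\bar\varphi_j\rangle\lesssim1/s+1/\sqrt d. \tag{6}$$
Finally, for a fixed list $S$ write $v_j(S)=\mathbb EV_j(S)$. This is the learning curve evaluated at the pathway counts of $S$.

### A.1 Every design learns at the same rate

**Lemma A.1.** *With high probability, $|V_j(S)-v_j(S)|\lesssim D^{-1/4}$ for all $j$ and all lists $S$ of at most $N$ distinct genes.*

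*Proof in the setting of Theorem 4.6.* The gradient of $V_j(S)$ with respect to $\varphi_g$, for $g\in S$, is $-2\lambda^{-1}A_S\Sigma_jA_S\varphi_g$. We have
$$A_S\Big(\sum_{g\in S}\varphi_g\otimes\varphi_g\Big)A_S=\lambda(A_S-A_S^2)\preceq\tfrac\lambda4I .$$
So the squared norms of these gradients sum to at most $\operatorname{tr}(\Sigma_j^2)/\lambda\le1/(\lambda d)$. Hence $V_j(S)$ is $1/(d\sqrt\lambda)$-Lipschitz in the features. By (F1) and a union bound over $j$ and at most $n^{N+1}$ lists, all deviations are $\lesssim\sqrt N/d\le D^{-1/2}$.

*Proof in the setting of Theorem 4.3.* Here $N$ may exceed $d^2$, and we work through the information gain. Add $N$ auxiliary genes with independent features, so that every list can be extended to length $2N$.

For a fixed list $(g_1,g_2,\dots)$ with prefixes $S_r$, let $K_{S_s}$ be the kernel matrix and put
$$\Gamma_s=\log\det(I+K_{S_s}/\lambda)=\sum_{r<s}\log\big(1+\sigma^2_{S_r}(g_{r+1})/\lambda\big).$$
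Let $U(S)$ be the mean of $\log(1+\sigma_S^2(g)/\lambda)$ over a fresh $z_g$, and let $\bar U_r=\mathbb EU(S_r)$.

We apply (F1) in two ways. Applying it to each summand, conditionally on the earlier features, shows that $\Gamma_s-\sum_{r<s}U(S_r)$ is sub-Gaussian with variance proxy $\lesssim s/d$. The gradient of $\Gamma_s$ in $\varphi_g$ is $2\lambda^{-1}A_{S_s}\varphi_g$, of norm at most $2/\lambda$. So applying (F1) to all features at once gives the same conclusion for $\Gamma_s-\sum_{r<s}\bar U_r$. There are at most $(2n)^s$ lists of length $s$. Thus, with high probability, for all lists and all $s\le2N$,
$$\Big|\sum_{r<s}\big(U(S_r)-\bar U_r\big)\Big|\lesssim s/\sqrt d. \tag{7}$$

Next we claim that
$$0\le\bar U_r-\bar U_{r+1}\lesssim1/(r+1). \tag{8}$$
Take $r+2$ genes with kernel matrix $K$, and let $\Pi=(K+\lambda I)^{-1}$. The squared partial correlation of the first two readouts, given the others, is $\kappa^2=\Pi_{12}^2/(\Pi_{11}\Pi_{22})$. Then $\bar U_r-\bar U_{r+1}=-\mathbb E\log(1-\kappa^2)$. The variance of a readout given any other readouts lies in $[\lambda,1+\lambda]$. Hence $1-\kappa^2\ge\lambda/(1+\lambda)$ and $\Pi_{ii}\ge1/(1+\lambda)$, so $-\log(1-\kappa^2)\lesssim\Pi_{12}^2$. By exchangeability, $(r+1)\mathbb E\Pi_{12}^2\le\mathbb E(\Pi^2)_{11}\le\lambda^{-2}$. This proves (8).

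Let $\sqrt d\le s\le N$ and $\ell=\lceil sd^{-1/4}\rceil\le s/2$. Since $U(S_r)$ is nonincreasing in $r$, the value $U(S_s)$ lies between its averages over $[s,s+\ell)$ and $[s-\ell,s)$. By (7) and (8),
$$|U(S_s)-\bar U_s|\lesssim\frac{s}{\ell\sqrt d}+\frac\ell s\lesssim d^{-1/4}.$$
Moreover, $|U(S_s)-\log(1+W_1(S_s)/\lambda)|\lesssim d^{-1/2}$ by (F1), and $W_1(S_s)-V_1(S_s)\lesssim d^{-1/2}$ by (6). So for every list, $V_1(S_s)$ is within $\lesssim d^{-1/4}$ of the deterministic number $\lambda(e^{\bar U_s}-1)\in[0,1]$. Taking expectations for one fixed list shows that $v_s$ is within $\lesssim d^{-1/4}+1/n$ of the same number.

For $s<\sqrt d$, both $V_1(S_s)$ and $v_s$ are within $d^{-1/2}$ of $v_0$, by (5). ∎

Take $C_1$ large enough that the bound in Lemma A.1 is at most $\delta/2$. Given a list of length $N$, call $g\in\mathcal G_j$ *atypical at step $s$* if $g\notin S_s$ and
$$|w_{S_s}(g)-V_j(S_s)|>\delta/2\quad\text{or}\quad|\sigma^2_{S_s}(g)-W_j(S_s)|>\delta/2 .$$
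Call $g$ *typical* if it is atypical at no step.

**Lemma A.2.** *With high probability, no gene is atypical at step $0$, and for every list all but at most $N/\sqrt D$ genes are typical.*

*Proof.* Fix a list. Reveal the features of its genes in order, and then those of the other genes. Whether $g$ is typical depends only on $z_g$ and the features revealed before it. By (F1), the conditional probability that it is not typical is at most
$$\pi_0=4(N+1)e^{-d\delta^2/128}.$$
For $C_1$ large, $n\pi_0\le n^{-2\sqrt D}$, which gives the first claim. With $i=\lceil N/\sqrt D\rceil$, the probability that at least $i$ genes are not typical is at most $(n\pi_0)^i\le n^{-2N}$. Take a union bound over at most $n^N$ lists. ∎

From now on we condition on the policy's random seed, and on features for which (4) and both lemmas hold.

### A.2 A conservation law for posterior means

Fix a pathway $j$. Sums over genes now run over $\mathcal G_j$.

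Order each batch by gene index and reveal the readouts one at a time. This gives lists $S_s$, with $S_{s+1}$ determined by the first $s$ readouts. Round $t$ starts at step $s_t=(t-1)b$. Put $c_s=v_j(S_s)$. It is nonincreasing, and $q_t=c_0-c_{s_t}$.

Let $M_s(g)$ and $w_s(g)$ be the posterior mean and variance of $f^\circ(g)$ after $s$ readouts. Define
$$e_s=A_{S_s}\varphi_{g_{s+1}}\big/\sqrt{\lambda+\sigma^2_{S_s}(g_{s+1})}.$$
Then $e_s\otimes e_s=A_{S_s}-A_{S_{s+1}}$, so
$$\sum_se_s\otimes e_s\preceq I. \tag{9}$$
The standardized innovations of the readouts are independent standard normal variables. By adding independent Brownian bridges, we realize them as the unit increments of a Brownian motion $\omega$. For real $s$, set
$$M_s(g)=m_g+\int_0^s\langle\psi_g,e_{\lfloor r\rfloor}\rangle\,d\omega_r,\qquad w_s(g)=w_0(g)-\int_0^s\langle\psi_g,e_{\lfloor r\rfloor}\rangle^2dr,$$
and interpolate $c_s$ linearly. At integer $s$ these are the usual posterior updates.

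By (F2) and a union bound, the following hold with high probability for all genes and all times:
$$\begin{gathered}|M_{s'}(g)-M_s(g)|\lesssim\sqrt\delta\quad\text{whenever }|w_s(g)-w_{s'}(g)|\le3\delta,\\ |M_s(g)|,\ |\mu_t(g)|,\ |f^\circ(g)|\lesssim1.\end{gathered} \tag{10}$$

**Scores.** For a general policy and for Top-K, give each $g\in\mathcal C_t$ the score $\rho_t(g)=M_{s_t}(g)$. For PoH use
$$\rho_t(g)=M_{s_t}(g)+(\mu_t(g)-\tau)\Big(\frac{\sqrt{W_j(S_{s_t})}}{\sigma_t(g)}-1\Big).$$
Here $\sigma_t(g)>0$, because $\varphi_g\ne0$ by Lemma A.2 and $A_S$ is invertible.

The difference $\mu_t(g)-M_{s_t}(g)$ is the posterior mean of $\bar f_j$, which does not depend on $g$. So PoH and Top-K each select the genes of $\mathcal G_j$ with the highest scores. Also $W_j(S_{s_t})\ge1/L-\delta$. Hence, on (10), every typical gene satisfies
$$|\rho_t(g)-M_{s_t}(g)|\lesssim\delta. \tag{11}$$

**Approximate equality.** For nonincreasing functions, write $F\preccurlyeq F'$ if
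$$F(x)\le F'(x-\zeta)+\zeta N\quad\text{for all }x,$$
for a deterministic $\zeta\lesssim D^{-1/24}$. Write $F\approx F'$ if both directions hold. These relations can be chained a bounded number of times, and they are preserved by truncation at $N$. For $0\le a'-a\le3\eta$ and $\zeta=\sqrt{6\eta\log n}$, the Gaussian tail bound gives
$$Q_a(u-\zeta)-1/n\le Q_{a'}(u)\le Q_a(u+\zeta)+1/n. \tag{12}$$

Let $r_t(g)$ be the round in which $g$ is selected if that is before round $t$, and let $r_t(g)=t$ otherwise. Define
$$\hat\Lambda_t(x)=\sum_gQ_{q_t-q_{r_t(g)}}\big(\rho_{r_t(g)}(g)-x\big).$$

**Lemma A.3 (Conservation).** *For every policy, with high probability, $\hat\Lambda_t\wedge N\approx\Lambda_t\wedge N$ for all $t$ and $j$, with a common $\zeta$.*

*Proof.* Fix $t$ and a possible value $u$ of $c_{s_t}$. There are at most $(N+1)^J$ such values. Let $\vartheta$ be the first integer $s$ with $s=s_t$ or $c_{s+1}<u$. Let $\vartheta(g)$ be the first integer $s$ at which one of the following holds:

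- $s=\vartheta$;
- a batch containing $g$ starts at step $s$;
- $g$ is atypical at step $s+1$.

These are stopping times, because $S_{s+1}$ is known at step $s$. For $s\le\vartheta(g)$ we have $|w_s(g)-c_s|\le\delta$ and $c_s\ge u$. Therefore
$$a_s(g):=w_s(g)-u+2\eta\ge\eta .$$

*A martingale.* Put
$$Y_s(x)=\sum_gQ_{a_{s\wedge\vartheta(g)}(g)}\big(M_{s\wedge\vartheta(g)}(g)-x\big).$$
Since $\partial_aQ_a=\frac12Q_a''$, Itô's formula gives
$$dY_s(x)=\sum_{g:\ \vartheta(g)>s}\alpha_s(g)\langle\psi_g,e_{\lfloor s\rfloor}\rangle\,d\omega_s,\qquad \alpha_s(g)=Q'_{a_s(g)}(M_s(g)-x)\le\eta^{-1/2}. \tag{13}$$
Fix $x$ with $Y_0(x)\le N$. Let $s^*$ be the minimum of $\vartheta$ and the first time $Y(x)$ reaches $2N$. We bound $\langle Y\rangle_{s^*}$ pathwise on the event (10).

*The weights change slowly.* Split $[0,s^*]$ into at most $1+1/\delta$ intervals, on each of which $c_s$ falls by at most $\delta$. Consider one such interval $[s',s'']$. While a gene remains active in (13), its variance $w_s(g)$ falls by at most $3\delta$ on this interval.

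Call $g$ a *survivor* if $\vartheta(g)\ge s''$, and a *dropout* if $s'<\vartheta(g)<s''$. For survivors put
$$\pi_g=Q_{a_{s'}(g)}(M_{s'}(g)-x)+1/n,\qquad\text{so that}\quad\sum\pi_g\le2N+1 .$$
We claim that, for survivors and $s\in[s',s'']$,
$$\alpha_{s'}(g)\lesssim\pi_g/\sqrt\eta,\qquad|\alpha_s(g)-\alpha_{s'}(g)|\lesssim\pi_g\sqrt\delta/\eta. \tag{14}$$
Write $\alpha_s=\Phi'(\chi_s)/\sqrt{a_s}$ with $\chi_s=(M_s-x)/\sqrt{a_s}$. The relative change of $a_s$ is at most $3\delta/\eta$, so (10) gives
$$|\chi_s-\chi_{s'}|\lesssim\sqrt{\delta/\eta}+|\chi_{s'}|\,\delta/\eta .$$
Suppose $|\chi_{s'}|\le4\sqrt{\log n}$. The first bound in (14) follows from $\Phi'(\chi)\le(1+|\chi|)\Phi(\chi)$. The second follows because $\log\alpha_s$ changes by $\lesssim\sqrt{\delta/\eta}$, which is less than $1$ for $C_0$ large. Otherwise $|\chi_s|\ge2\sqrt{\log n}$ throughout the interval. Then $\alpha_s\le n^{-2}\eta^{-1/2}$, and both bounds follow from $\pi_g\ge1/n$ and $\sqrt{\delta/\eta}\ge1/n$.

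*Quadratic variation.* On $[s',s'']$, split the integrand in (13) into three parts and bound the integral of the square of each.

1. *Survivors, with weights frozen at $s'$.* By (9), (4) and (14), the integral is at most $\|\sum\alpha_{s'}(g)\psi_g\|^2\lesssim N^2/(\eta\sqrt D)$.
2. *The change in the survivors' weights.* By Minkowski's inequality and (14), the integral is $\lesssim\big(\sum\pi_g\,\delta/\eta\big)^2\lesssim N^2\delta^2/\eta^2$.
3. *Dropouts.* If there are $i$ of them, Minkowski's inequality bounds the integral by $3i^2\delta/\eta$.

Every dropout is selected or not typical, so there are at most $2N$ over all intervals. Summing over the intervals,
$$\langle Y\rangle_{s^*}\lesssim N^2\Big(\frac1{\delta\eta\sqrt D}+\frac\delta{\eta^2}+\frac\delta\eta\Big)\lesssim N^2D^{-1/12}.$$
By (F2), there is $y\lesssim ND^{-1/24}$ such that
$$\mathbb P\Big(\text{(10) holds and }\sup_{s\le s^*}|Y_s(x)-Y_0(x)|>y\Big)\le n^{-2J-4}.$$
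Since $y<N$, a path that stays within $y$ of its start never reaches $2N$, and so has $s^*=\vartheta$.

*Uniformity.* The function $Y_0$ is continuous and strictly decreasing from $|\mathcal G_j|$ to $0$. Take a union bound over $j$, $t$, $u$ and the points $x$ at which $Y_0(x)\in\{1,\dots,N\}$. Since $Y_\vartheta$ is nonincreasing with values in $[0,|\mathcal G_j|]$, we obtain
$$\sup_x|Y_\vartheta(x)\wedge N-Y_0(x)\wedge N|\le y+1 .$$

Now take $u$ to be the realized value of $c_{s_t}$, so that $\vartheta=s_t$. Every gene has $a_0(g)-q_t\in[\eta,3\eta]$. Hence $Y_0\approx\Lambda_t$ by (12). A typical gene has $\vartheta(g)=s_r$ with $r=r_t(g)$, and $a_{s_r}(g)-(q_t-q_r)\in[\eta,3\eta]$. Hence $Y_\vartheta\approx\hat\Lambda_t$ by (11), (12) and Lemma A.2. ∎

### A.3 Greedy selection attains the recursion

Define
$$\hat R_t(x)=\sum_{r\le t}\ \sum_{g\in B_r\cap\mathcal G_j}Q_{q_t-q_r}(\rho_r(g)-x).$$

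**Lemma A.4.** *On the event of Lemma A.3, $\hat R_T\preccurlyeq R_T$. If the policy always selects the highest scores within $\mathcal G_j$, then $\hat R_T\approx R_T$.*

*Proof.* Put $\hat R_t^-=P_{q_t-q_{t-1}}\hat R_{t-1}$. By the semigroup property,
$$\begin{aligned}\hat R_t(x)&=\hat R^-_t(x)+\#\{g\in B_t\cap\mathcal G_j:\rho_t(g)>x\},\\ \hat\Lambda_t(x)&=\hat R^-_t(x)+\#\{g\in\mathcal C_t\cap\mathcal G_j:\rho_t(g)>x\}.\end{aligned}$$
Therefore
$$\hat R_t\le\min\{P_{q_t-q_{t-1}}\hat R_{t-1}+b_{tj},\ \hat\Lambda_t\},$$
with equality when the highest scores are selected.

Here and in (1), the first argument of the minimum is at most $N$. We may therefore truncate $\hat\Lambda_t$ and $\Lambda_t$ at $N$. Both $P_a$ and the minimum are monotone, and both commute with translation and with adding a constant. By induction on $t$,
$$\hat R_t(x)\le R_t(x-\zeta)+\zeta N,$$
with the same $\zeta$ as in Lemma A.3. In the case of equality, the same induction applies with $R$ and $\hat R$ exchanged. ∎

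### A.4 Concentration of the realized hits

Summing over the selected genes of $\mathcal G_j$, put
$$F(x)=\sum Q_\eta(f^\circ(g)-x),\qquad\hat F(x)=\sum Q_{\eta+w(g)}(M(g)-x),$$
where $M(g)$ and $w(g)$ are evaluated at the start of the round in which $g$ is selected.

**Lemma A.5.** $\mathbb E\sup_x|F(x)-\hat F(x)|\lesssim ND^{-1/24}$.

*Proof.* Write $F(x)-\hat F(x)=\sum_{i\le N}X_i$ in order of selection, with $X_i=0$ if $g_i\notin\mathcal G_j$. For $i\le i'$, condition on the data at the start of the round containing $g_{i'}$, and let $A$ be the posterior covariance at that time. Then $X_{i'}$ has conditional mean zero, and the term subtracted in $X_i$ is known. By (F3), the conditional mean of $X_iX_{i'}$ is at most $|\langle\psi_{g_i},A\psi_{g_{i'}}\rangle|/\eta$ in absolute value.

By (4),
$$\sum_{i\le i'}|\langle\psi_{g_i},A\psi_{g_{i'}}\rangle|\le2\max_{\pm}\Big\|\sum_{i\le i'}\pm\psi_{g_i}\Big\|\lesssim ND^{-1/4}.$$
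Thus $\mathbb E(F(x)-\hat F(x))^2\lesssim N^2D^{-1/6}$ for each $x$.

On (10), we have $|F-\hat F|\le1$ outside a fixed interval of length $\lesssim1$. Cover that interval by a grid of spacing $\eta$. The expected maximum of $|F-\hat F|$ on the grid is $\lesssim\eta^{-1/2}ND^{-1/12}=ND^{-1/24}$. Both functions are $N/\sqrt\eta$-Lipschitz, so moving to the nearest grid point costs at most $2N\sqrt\eta=2ND^{-1/24}$. ∎

### A.5 Completing the proofs

**The yield bounds.** Let $H_j^\circ(x)$ count the selected genes of $\mathcal G_j$ with $f^\circ(g)>x$. By (12), $H_j^\circ\approx F$. A typical gene selected in round $r$ has $\eta+w(g)-c_{s_r}\in[0,2\eta]$. So (11), (12) and Lemmas A.2 and A.4 give, with high probability,
$$\hat F\ \approx\ \sum_r\sum_{g\in B_r\cap\mathcal G_j}Q_{c_{s_r}}(\rho_r(g)-\cdot)\ =\ P_{c_0-q_T}\hat R_T\ \preccurlyeq\ h_j^{\mathbf b}.$$
For PoH and Top-K, the last relation is $\approx$.

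Since $0\le R_T\le N$ and $c_0-q_T\ge1/L$, the function $h_j^{\mathbf b}$ is $N\sqrt L$-Lipschitz. Horizontal shifts by $\zeta$ therefore cost $\lesssim\zeta N$. With Lemma A.5,
$$\mathbb E\sup_x\big(H_j^\circ(x)-h_j^{\mathbf b}(x)\big)_+\lesssim ND^{-1/24}.$$
For PoH and Top-K the same bound holds for the absolute value. Finally, $H^\pi(x)=\sum_jH_j^\circ(x-\bar f_j)$. Summing over the $J\le L$ pathways proves Theorem 4.3 and the first assertions of Theorem 4.6.

**The quota policies.** Part 1 of Theorem 4.6 follows by maximizing over $\mathbf b$.

For part 2, the given first batch need not be greedy, so we modify the first step of the recursion. For each pathway, replace $R_1$ by the actual profile $\#\{g\in B_1\cap\mathcal G_j:m_g>x\}$. This is $\approx\hat R_1$ by (11) and Lemma A.2. The induction in Lemma A.4 can then start at $t=1$. With the resulting curves $h_j^{\mathbf b}$, the upper bound holds for every continuation, and the two-sided bound holds for continuations that use PoH within pathways.

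Let $\hat f_j$ be the posterior mean of $\bar f_j$ after the first batch. By (6), $\mathbb E|\bar f_j-\hat f_j|\lesssim D^{-1/4}$. By the Lipschitz bound, replacing $\bar f_j$ with $\hat f_j$ changes $\sum_jh_j^{\mathbf b}(\tau-\bar f_j)$ by $\lesssim ND^{-1/4}$ in expectation, uniformly in $\mathbf b$. Now choose the remaining quotas to maximize $\sum_jh_j^{\mathbf b}(\tau-\hat f_j)$.

**Corollary 4.4.** Part 1 follows from (2) and (3), because $h(X-\bar f)$ does not depend on the policy.

For part 2, let $R'$ and $h'$ be given by (1) for $N$ batches of size one. Step $s_t+1$ of that recursion has explained variance $q_t$. Dropping the intermediate minima gives
$$R'_{s_{t+1}+1}\le\min\{P_{q_{t+1}-q_t}R'_{s_t+1}+b,\ \Lambda_{t+1}\}.$$
Since $R'_1\le R_1$, induction yields $R'_{s_T+1}\le R_T$. The last $b-1$ steps add at most $b-1$, so $h'\le h+b$. Apply (2) to the sequential policy and (3) to PoH. ∎

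## Appendix B. Details for Section 5

**RBF kernel.** Let $\nu_i$ be the eigenvalues of $\Sigma'=\mathbb E\,\varphi\otimes\varphi$. As in Opper and Vivarelli (1999), we bound the learning curve below by convexity. Operator convexity of the inverse gives $\mathbb EA_S\succeq(I+N\Sigma'/\lambda)^{-1}$ for $|S|=N$. Since $\Sigma'=\Sigma_1+\bar\varphi\otimes\bar\varphi$,
$$v_N\ge\sum_i\frac{\nu_i}{1+N\nu_i/\lambda}-\frac\lambda N .$$
The eigenvalues are $(1-B)^{d_0}B^{|\mathbf i|}$ for multi-indices $\mathbf i\in\mathbb Z_{\ge0}^{d_0}$, where $B\sim1/d_0$ (Rasmussen and Williams, 2006, §4.3.1). Those with $|\mathbf i|=K$ are $O(d_0^{-K})$, and their sum tends to $e^{-1}/K!$. So $v_N$ is bounded below.

**Thompson sampling.** Here $\bar f=0$ by symmetry, and the projection is active with exponentially small probability. We have $v_0\to1/2$, and the Marchenko–Pastur law gives $v_b\to v$. Recursion (1) yields
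$$R_2(x)=b\,\Phi(-x/\sqrt{q_2})+\min\{b,\ (n-b)\Phi(-x/\sqrt{q_2})\}.$$
After smoothing, the two terms are the yields of the two batches. Since $q_2/v_0\to r^2$, the second gives the stated value for PoH.

For Thompson sampling, the identity of the first batch is independent of $\theta$. Condition on it and on the features, and let $\tilde f$ be the posterior draw in round 2. The pairs $(f(g),\tilde f(g))$, $g\notin B_1$, are jointly Gaussian. By Lemmas A.1 and A.2, all but $o(n)$ of them have variances $\frac12+o(1)$ and correlation $r^2+o(1)$.

The covariance matrices of $f$ and $\tilde f$, and their cross-covariance, all lie between $0$ and the kernel matrix. Their Frobenius norms are therefore $o(n)$. By the vector form of (F3), the empirical law of the pairs converges in probability to the corresponding bivariate normal law. This gives $\Psi(r^2)$. Finally, $\Psi$ is strictly increasing, because its derivative is a bivariate normal density.

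**Quotas.** Fix $T$ and put $\tau=(\log N)^{1/4}$. Take two pathways of $N^2$ genes each, with the projected linear feature maps of the previous example, in orthogonal spaces. Pathway 1 uses $N$ feature coordinates and has prior mean $0$. Pathway 2 uses $N^4$ coordinates and has prior mean $1$.

With high probability, all prior variances are $\frac12+O(\sqrt{\log N/N})$, and covariances within pathway 2 are $O(N^{-2}\sqrt{\log N})$. So the unassayed genes of pathway 2 keep standardized scores $\sqrt2(1-\tau)+o(1)$ throughout the screen. Genes of pathway 1 start at $-\sqrt2\tau+o(1)$, and stay there while that pathway is untouched. Plain PoH therefore never leaves pathway 2, and each of its selections has hit probability $o(1)$.

Now assign every quota to pathway 1. Then $q_2$ is bounded below. For $x_0=\sqrt{q_2\log N}$ and $t\ge2$, we have $\Lambda_t(x_0)\ge N$ when $N$ is large. Since also $P_{q_t-q_{t-1}}R_{t-1}\le\Lambda_t$, recursion (1) gives
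$$R_t(x)\ge P_{q_t-q_{t-1}}R_{t-1}(x)+b\,\mathbf 1\{x\le x_0\}.$$
Because $x_0-\tau\to\infty$, it follows that $h_1^{\mathbf b}(\tau)\ge(1-1/T-o(1))N$. Theorem 4.6 transfers this bound to the realized yield. ∎
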